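# The Exact Revenue Price of Differential Privacy in Strategy-Proof Spectrum Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much revenue must a spectrum auction give up if its set of winners is $(\varepsilon,\delta)$-differentially private? We answer this question for independent bidders with known monotone-hazard-rate priors, when payments are not published. For all $\varepsilon>0$ and $0<\delta<1$, the largest fraction of the optimal expected revenue that a private, strategy-proof auction can guarantee, over all conflict graphs and numbers of channels, is exactly**

$$\rho(\varepsilon,\delta)=\frac{W\big((e^\varepsilon-1)/e\big)}{W\big((e^\varepsilon-1)/(e\delta)\big)},$$

**where $W$ is the Lambert function. With a fixed number $C$ of channels, the best guarantee lies between $\rho$ and $(1+1/C)\rho$, and any fixed fraction below $\rho$ is attainable in polynomial time, given oracle access to the priors. The matching mechanism randomizes each bid separately, and works under any downward-closed feasibility constraint. Our bounds imply that the guarantees stated for the PASS auction of Zhu and Shin cannot all hold, for PASS or for any other mechanism.**

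## I. Introduction

Spectrum leases are auctioned repeatedly, and anyone can observe who transmits on a channel. The winners of one auction therefore reveal something about bids that will matter in the next. Differential privacy limits this leakage by requiring that the distribution of the winner set depend only weakly on any one bid.

Zhu and Shin [1] asked for an auction that combines this protection with strategy-proofness and high revenue. They assume known priors with monotone hazard rate (MHR). For their mechanism, PASS, they state a revenue of one twelfth of the optimum, less $O(\ln n)$, where $n$ is the number of bidders. It is natural to ask how far the fraction $1/12$ can be raised.

There are two obstacles. First, a bidder pays only for the influence that his bid has on his chance of winning, and privacy limits that influence. Second, a congested market earns its revenue from unusually high bidders, and privacy prevents the seller from singling them out. As congestion grows, the second loss increases until the parameter $\delta$ begins to compensate for it. We locate the worst level of congestion and show that no market is worse.

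Throughout, $\varepsilon>0$ and $\gamma=e^\varepsilon-1$. For $0<\delta<1$, we define $0<\alpha<\beta$ and $\rho$ by

$$\alpha e^{1+\alpha}=\gamma,\qquad \beta e^{1+\beta}=\gamma/\delta,\qquad \rho=\alpha/\beta. \tag{1}$$

Our contributions are as follows. They assume independent valuations, and MHR priors unless stated otherwise.

- For every $C$, we construct markets with $C$ channels in which no private auction earns more than $\rho\big(1+\frac1{C(1+\beta)}\big)$ times the optimum. The bound holds even under Bayesian incentive constraints and unlimited computation.
- We design BRASS, a Binned Randomized-response Auction for Spectrum Sharing. It earns at least $\rho$ times the optimum in every downward-closed market, and it is strategy-proof for every outcome of its coin tosses. Thus $\rho$ is the exact worst-case ratio. It is also asymptotically exact for a single channel as $\delta\to0$.
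- For $\delta=0$, we treat each spectrum market individually. If its largest clique has $\omega>C$ bidders, then the best guarantee is $\alpha/(\ln(\omega/C)+O_\varepsilon(1))$.
- We show that the MHR assumption matters. For priors that are merely regular, the best guarantee is exactly $\delta$, whatever the value of $\varepsilon$.

Section II discusses earlier work, and Section III gives the model. Section IV proves the impossibility results. Section V presents and analyzes BRASS. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

McSherry and Talwar [3] brought differential privacy to mechanism design. Huang and Kannan [4] made their exponential mechanism truthful for social welfare, with an additive loss logarithmic in the number of outcomes. They also proved welfare lower bounds for matchings and spanning trees. The spectrum auctions in [5], [6] select prices privately and are approximately truthful. We follow the model of [1], in which the winner set itself is protected.

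Hsu *et al.* [7] showed that a differentially private allocation can be incompatible with high welfare, and adopted the weaker notion of joint privacy. Diana *et al.* [8] bounded the additive loss in private call auctions. Eilat *et al.* [9] studied mechanisms under an information-theoretic privacy constraint. Dharangutte *et al.* [10] studied the best private approximation ratios for constraint satisfaction.

The closest sharp result is due to Azize *et al.* [11]. They select one of $n$ independent values online under pure local privacy, and prove a tight ratio of $e^\varepsilon/(n-1+e^\varepsilon)$ against the non-private online optimum. Their optimal policy uses binary randomized response and posterior means. Their objective is the selected value under arbitrary priors, without incentive constraints. We know of no earlier tight bound on the fraction of optimal revenue obtainable with a differentially private winner set.

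BRASS uses several known tools. Virtual valuations and ironing are due to Myerson [2]. Randomized response on $k$ symbols is studied in [12], and its use on prior-dependent bins appears in [13]. Revealing the input with probability $\delta$ is a feature of the extremal mechanism in [14]. Lemma 4 is the standard argument for the increasing convex order [15]. The new steps are to place the bins by price elasticity, and to prove that this one choice guarantees $\rho$ at every level of competition (Lemmas 6 and 7).

## III. Problem Formulation

### A. Model

A trusted seller has $C$ identical channels. Each bidder in $\mathcal N=\{1,\dots,n\}$ has a public location in the plane and wants one channel. Two bidders *conflict* if they are within distance $d$. A set of bidders is *feasible* if its members can be given channels so that conflicting bidders get different ones. We call this a *spectrum market*. The analysis in [1] takes $C=1$, and its experiments take $C\in\{5,10,15\}$.

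More generally, a *market* is any family $\mathcal I$ of feasible sets that contains the singletons and is closed under taking subsets. For a vector $w\ge0$, let

$$M(w)=\max_{S\in\mathcal I}\sum_{i\in S}w_i.$$

The valuations $v_i$ are independent, and their priors are known. Each prior has finite mean, and has a density $f$ that is positive inside its support. The support is an interval with endpoints $0\le v_{\min}<v_{\max}\le\infty$, and bids lie in it. We drop the index $i$ when discussing one bidder, and write

$$D(p)=\Pr[v\ge p],\qquad \phi(v)=v-D(v)/f(v).$$

A prior is *regular* if $\phi$ is nondecreasing, and *MHR* if $f/D$ is nondecreasing. MHR priors are regular. We write $z^+=\max(z,0)$.

### B. Solution Concepts

**Definition 1 (Differential Privacy [16]).** *An auction is $(\varepsilon,\delta)$-private if its winner set $\mathcal W$ satisfies*

$$\Pr[\mathcal W(\vec b)\in A]\le e^\varepsilon\Pr[\mathcal W(\vec b')\in A]+\delta$$

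*for all events $A$ and all bid profiles $\vec b,\vec b'$ that differ in one bid.*

Payments are not published. Our impossibility results remain valid if payments must be protected too.

**Definition 2 (Strategy-Proofness).** *An auction is Bayesian strategy-proof if, for each bidder and valuation, truthful bidding maximizes expected utility against truthful opponents and makes it nonnegative. It is universally strategy-proof if both properties hold for every fixed choice of the other bids and of the auction's coins.*

The notion used in [1] lies between these two. We prove impossibility under the weaker one and attainability under the stronger one.

Let $\mathrm{REV}$ denote the expected revenue of an auction. Let $\mathrm{OPT}$ be the maximum of $\mathrm{REV}$ over Bayesian strategy-proof auctions, without any privacy requirement.

**Theorem 1 (Myerson [2]).** *In a Bayesian strategy-proof auction, a bidder's probability $y(v)$ of winning with valuation $v$ is nondecreasing, and his expected payment is at most $\mathbf E[\phi(v)y(v)]$. For regular priors,*

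$$\mathrm{OPT}=\mathbf E\,M\big(\phi_1(v_1)^+,\dots,\phi_n(v_n)^+\big).$$

For $p$ in the support, integration gives $\mathbf E[\phi(v)\mathbf 1\{v\ge p\}]=pD(p)$. Hence, for a regular prior and $x\ge0$,

$$\pi(x):=\mathbf E(\phi(v)-x)^+=\sup_{p\ge0}\,(p-x)D(p). \tag{2}$$

This is the profit of a monopolist whose cost of serving the bidder is $x$.

## IV. Limits on the Revenue of Private Auctions

In this section, all auctions are Bayesian strategy-proof. Lemmas 1 and 2 allow $\delta=0$.

### A. The Payment of One Bidder

**Lemma 1.** *Suppose a bidder's prior is regular with $v_{\min}=0$, and $g>0$ satisfies $\gamma\pi(g)\le g$. In any $(\varepsilon,\delta)$-private auction, his expected payment is at most*

$$g\big(\Pr[\text{he wins}]+\delta/\gamma\big).$$

*Proof.* Averaging Definition 1 over the other bids gives $y(v)\le e^\varepsilon y(0)+\delta$. Since $y$ is nondecreasing,

$$0\le y(v)-y(0)\le\gamma y(0)+\delta.$$

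Also $\mathbf E\phi=0$, because $v_{\min}=0$. Therefore

$$\begin{aligned}\mathbf E[(\phi-g)y]&=-g\,y(0)+\mathbf E[(\phi-g)(y-y(0))]\\&\le-g\,y(0)+(\gamma y(0)+\delta)\pi(g)\le g\delta/\gamma.\end{aligned}$$

Theorem 1 completes the proof. □

### B. The Hard Markets

Let $E_T$ be the exponential distribution with mean 1, conditioned on $[0,T]$. Its hazard rate is $1/(1-e^{v-T})$, so it is MHR.

**Lemma 2.** *Suppose $\omega>C$ mutually conflicting bidders have prior $E_T$. Any $(\varepsilon,\delta)$-private auction collects at most $\alpha(C+\omega\delta/\gamma)$ from them in expectation. If $T$ is large enough, a Vickrey auction among them earns more than $C\ln\frac{\omega+1}{C+1}$ in expectation.*

*Proof.* We have $D(p)\le e^{-p}$, so (2) gives $\pi(x)\le e^{-1-x}$. By (1), Lemma 1 applies with $g=\alpha$. At most $C$ of these bidders win, and summing over them proves the first claim.

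The Vickrey auction earns $C$ times the $(C+1)$-st highest valuation. As $T\to\infty$, monotone convergence shows that its expected revenue tends to the value for exponential priors, which is

$$C\sum_{j=C+1}^{\omega}\frac1j>C\ln\frac{\omega+1}{C+1}.\qquad\square$$

**Theorem 2.** *Fix $\varepsilon>0$, $0<\delta<1$ and $C\ge1$. There are arbitrarily large spectrum markets with $C$ channels and one common MHR prior on $[0,1]$, in which $\mathrm{OPT}=\Theta(n)$ and every $(\varepsilon,\delta)$-private auction has*

$$\mathrm{REV}\le\rho\left(1+\frac1{C(1+\beta)}\right)\mathrm{OPT}. \tag{3}$$

*Proof.* Let $\omega=\lfloor(C+1)e^{1+\beta}\rfloor$. Place $r$ cliques of $\omega$ bidders far apart, and give every bidder the prior $E_T$, with $T$ as in Lemma 2. Separate Vickrey auctions show that $\mathrm{OPT}\ge rC(1+\beta)$.

By (1), $\omega\delta/\gamma\le(C+1)/\beta$. Lemma 2 then gives

$$\mathrm{REV}\le r\alpha\left(C+\frac{C+1}\beta\right)=r\rho\,\big(C(1+\beta)+1\big).$$

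This proves (3). Dividing all valuations by $T$, which does not depend on $r$, puts them in $[0,1]$. □

**Corollary 1.** *No single-channel auction has all three guarantees stated for PASS in [1, Theorems 6–8].*

*Proof.* Take $\varepsilon=0.1$ and $\delta=0.01$. The stated privacy guarantee is $((e-1)\varepsilon/e,\delta)$, which implies $(\varepsilon,\delta)$-privacy. Together with strategy-proofness, it gives $\mathrm{REV}<0.046\,\mathrm{OPT}$ in the markets of Theorem 2.

The stated revenue is one twelfth of the optimum, less $O(\ln n)$, with probability tending to one. Payments in [1] are nonnegative and $\mathrm{OPT}=\Theta(n)$, so this would give $\mathrm{REV}\ge(1/12-o(1))\mathrm{OPT}$, a contradiction. □

### C. Regular Priors

**Theorem 3.** *For regular priors and $0\le\delta<1$, the largest fraction of $\mathrm{OPT}$ that an $(\varepsilon,\delta)$-private auction can guarantee is $\delta$. This holds even for one channel and bounded valuations.*

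*Proof.* Run the optimal auction with probability $\delta$, and otherwise sell nothing. This is $(0,\delta)$-private and earns $\delta\,\mathrm{OPT}$.

For the converse, take a clique of $n$ bidders. Their prior is the distribution with $D(p)=1/(1+p)$, conditioned on $[0,T]$. It is regular, since $\phi(v)=(1+v)^2/(1+T)-1$. It has $\pi\le1$, so Lemma 1 with $g=\gamma$ gives $\mathrm{REV}\le\gamma+n\delta$. As $T\to\infty$, the expected second-highest valuation tends to $n-1$. Now let $n\to\infty$. □

## V. BRASS: An Auction That Attains the Limit

From now on, all priors are MHR. They may differ between bidders.

### A. Design Rationale

BRASS replaces each bid by a private random weight $Z$, and selects a feasible set of maximum weight. The weights are calibrated so that the expected total weight of the winners equals the expected revenue.

For any one bidder, the rest of the market acts as a cost $x$ that his weight must exceed. It therefore suffices to arrange that

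$$\mathbf E(Z-x)^+\ge\mathbf E(\rho\,\phi(v)-x)^+\quad\text{for all }x\ge0. \tag{4}$$

Using the exact bid with probability $\delta$ takes care of large costs. For smaller costs we use randomized response on a few bins. Each extra bin adds noise, and Theorem 2 leaves no slack in (4), so the bins must be placed carefully. We put their boundaries where the price elasticity of demand takes prescribed values. This reduces every MHR prior to the same one-variable inequality.

### B. Design Details

**Phase 1: Bin Construction.** Put

$$\eta=\frac1{\sqrt{1+\alpha}},\qquad \sigma=\ln\frac{(1+\alpha)^2}{\alpha+1/2}.$$

We form a list $s_1,\dots,s_{k-1}$ that starts with $s_1=0$. If $\alpha\le1$, the list ends there and $k=2$. If $\alpha>1$, it continues with $s_j=\sigma+(j-2)\eta$ for $j=2,3,\dots$, as long as $s_j\le\alpha$.

For each bidder and each $u\ge0$, let $p_u$ maximize $p^{1+u}D(p)$. By Lemma 5 below, $p_u$ is unique and nondecreasing in $u$. The bidder's thresholds are

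$$t_j=p_{\alpha-s_j},\qquad t_1\ge\dots\ge t_{k-1}.$$

The *bin* of a bid $b$ is the least $j$ with $b\ge t_j$, or $k$ if there is none.

Let $(Q_0,R_0)=(0,0)$ and $(Q_k,R_k)=(1,0)$. For $0<j<k$, let

$$Q_j=\frac{j+\gamma D(t_j)}{\gamma+k},\qquad R_j=\frac{\gamma\,t_jD(t_j)}{\gamma+k}. \tag{5}$$

Let $L$ be the least concave majorant of the points $(Q_j,R_j)$. Define $z_j$ as the positive part of the slope of $L$ on $[Q_{j-1},Q_j]$. Then $z_1\ge\dots\ge z_k=0$.

**Phase 2: Bid Randomization.** The seller treats the bidders independently. With probability $\delta$, a bidder is *exact*, and his weight is $Z=\phi(b)^+$. Otherwise his weight is $Z=z_J$, where $J$ is drawn as follows.

1. With probability $\gamma/(\gamma+k)$, he is *binned*, and $J$ is the bin of his bid.
2. With probability $k/(\gamma+k)$, he is *blind*, and $J$ is uniform on $\{1,\dots,k\}$.

For a truthful bidder who is not exact, $\Pr[J\le j]=Q_j$.

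**Phase 3: Winner Determination.** BRASS selects a maximum-weight feasible set among the bidders of positive weight. Ties are broken by a fixed rule that depends only on the weights.

**Fact 1.** *A winner still wins if his weight increases and the other weights stay fixed.*

Indeed, after the increase every maximum-weight set contains him.

**Phase 4: Payment Scheme.** Losers and blind bidders pay nothing. Every other winner pays the infimum of the bids with which he would win, with the coins and the other bids held fixed.

### C. Analysis of BRASS

#### 1) Revenue

We first express the revenue in terms of the weights.

**Lemma 3.** *BRASS has $\mathrm{REV}=\mathbf E\,M(Z_1,\dots,Z_n)$.*

*Proof.* Fix a bidder and the weights of the others. We show that his expected payment is $\mathbf E[Z\mathbf 1\{\text{he wins}\}]$. In each case below, both quantities are zero if he can never win.

Suppose he is exact. By Fact 1, he wins when his valuation is above some threshold $t$. His expected payment is $tD(t)=\mathbf E[\phi\mathbf 1\{v\ge t\}]$, and $Z=\phi$ whenever he wins.

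Suppose he is not exact. By Fact 1, he wins precisely when $J\le j$, for some $j<k$ with $z_j>z_{j+1}$. He pays $t_j$ if he is binned and $v\ge t_j$, and nothing otherwise. His expected payment is thus $R_j$. The function $L$ has a corner at $Q_j$, so

$$R_j=L(Q_j)=\sum_{l\le j}z_l(Q_l-Q_{l-1})=\mathbf E[Z\mathbf 1\{J\le j\}].$$

Summing over the bidders proves the lemma. □

The next lemma reduces the analysis to a single bidder.

**Lemma 4.** *Let $X$ and $Y$ be vectors, each with independent, nonnegative, integrable coordinates. Suppose $\mathbf E(X_i-x)^++c_i\ge\mathbf E(Y_i-x)^+$ for all $i$ and all $x\ge0$. Then $\mathbf EM(X)+\sum_ic_i\ge\mathbf EM(Y)$.*

*Proof.* Fix all weights except $w_i$. Let $A$ be the largest weight of a feasible set without $i$. Let $B$ be the largest weight of $S\setminus\{i\}$ over feasible sets $S$ containing $i$. Downward closure gives $A\ge B$, and

$$M(w)=A+\big(w_i-(A-B)\big)^+.$$

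Take $X$ and $Y$ independent, and replace $Y_i$ by $X_i$ one coordinate at a time. Step $i$ lowers the expectation of $M$ by at most $c_i$. □

We now collect what we need from the MHR assumption. Define

$$\lambda_u=\frac{1+u}{p_u},\qquad x_u=\frac u{\lambda_u}=p_u-\frac1{\lambda_u},\qquad \psi(z)=(1+z)e^{-z}.$$

For $z\ge0$, the function $\psi$ is decreasing and satisfies $\psi(z)\ge1-z^2/2$.

**Lemma 5.** *The price $p_u$ is unique, lies in the support, and is nondecreasing in $u$. Every $x\in[0,v_{\max})$ equals $x_u$ for some $u\ge0$. Moreover, for $x=x_u$:*

*(a) $\pi(tx)\le e^{-u(t-1)}\pi(x)$ for all $t\ge1$;*

*(b) $x\le ue^{1+u}\pi(x)$;*

*(c) $(p_w-x)D(p_w)\ge\psi(w-u)\,\pi(x)$ for all $w\ge u$.*

*Proof.* The function $H=-\ln D$ is convex on $[0,v_{\max})$. Thus $(1+u)\ln p-H(p)$ is strictly concave, and it tends to $-\infty$ at both ends of $(0,v_{\max})$. It has a unique maximizer $p_u\ge v_{\min}$, and $\lambda_u$ is a subgradient of $H$ there.

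For $u<w$, adding the two optimality inequalities gives $p_u\le p_w$. Then $\lambda_u\le\lambda_w$, by convexity if the prices differ and by definition if they agree. Uniqueness makes $p_u$ continuous in $u$. Also $p_u\to v_{\max}$, since otherwise $H$ would have unbounded subgradients on a compact subinterval of $(0,v_{\max})$. Hence $x_u=p_uu/(1+u)$ increases continuously from $0$ towards $v_{\max}$.

The subgradient inequality says that

$$D(p)\le D(p_u)e^{-\lambda_u(p-p_u)}\quad\text{for all }p\ge0. \tag{6}$$

Substitute this in (2) and maximize over $p$. For every $x'\ge0$, we obtain

$$\pi(x')\le\frac{D(p_u)}{\lambda_u}\,e^{-\lambda_u(x'-x_u)}. \tag{7}$$

At $x'=x_u$, the price $p_u$ gives equality, so $\pi(x)=D(p_u)/\lambda_u$. Since $\lambda_ux=u$, (7) proves (a).

Taking $p=0$ in (6) gives $D(p_u)\ge e^{-1-u}$. Since $x/\pi(x)=u/D(p_u)$, this proves (b).

For (c), let $z=\lambda_w(x_w-x)=w-u\lambda_w/\lambda_u$, which lies in $[0,w-u]$. By (7), with $w$ in place of $u$,

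$$(p_w-x)D(p_w)=(1+z)\frac{D(p_w)}{\lambda_w}\ge\psi(z)\pi(x)\ge\psi(w-u)\pi(x).\qquad\square$$

For a truthful bidder who is not exact, let $P(x)=\mathbf E(z_J-x)^+$. This function does not depend on $\delta$. Since $L$ is concave, for $x\ge0$ we have

$$P(x)=\max_j\big(L(Q_j)-xQ_j\big)\ge\max_j\,(R_j-xQ_j). \tag{8}$$

The following lemma is the reason for our choice of bins.

**Lemma 6.** *For $0\le u\le\alpha$,*

$$P(x_u)\ge\frac{\alpha-u}{1+\alpha}\,\pi(x_u).$$

*Proof.* Write $x=x_u$, $s=\alpha-u$ and $K=ke^{-1-\alpha}$. Take any $j$ with $s_j\le s$. By (5), (8), Lemma 5(b,c) and $\gamma=\alpha e^{1+\alpha}$,

$$P(x)\ge\frac{\gamma(t_j-x)D(t_j)-jx}{\gamma+k}\ge\frac{N_j}{\alpha+K}\,\pi(x),$$

where $N_j=\alpha\psi(s-s_j)-jue^{-s}$. It suffices to find such a $j$ with

$$N_j\ge s\,\frac{\alpha+K}{1+\alpha}. \tag{9}$$

We have $N_1=(1+\alpha)se^{-s}$. Hence $j=1$ works whenever

$$e^s(\alpha+K)\le(1+\alpha)^2. \tag{10}$$

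*Case 1: $\alpha\le1$.* Here $k=2$, $s\le\alpha$ and $e^\alpha\le2+\alpha$. The left side of (10) is at most $\alpha e^\alpha+2/e\le\alpha(2+\alpha)+1$, so (10) holds.

*Case 2: $\alpha>1$.* We first check that $K\le1/2$. We have $\sigma\ge\ln(\alpha+3/2)>0.9$ and $1/\eta\le1+\alpha$. With $h=\alpha-1$, it follows that

$$\begin{aligned}k&\le3+(\alpha-0.9)(1+\alpha)=3.2+2.1h+h^2\\&\le3.6\,(1+h+h^2/2)\le e^{1+\alpha}/2.\end{aligned}$$

If $s\le\sigma$, then (10) follows from the definition of $\sigma$.

If $s>\sigma$, take the largest $j$ with $s_j\le s$. Then $j\ge2$ and $s-s_j<\eta$. Put

$$\kappa=\frac{\alpha+1/2}{1+\alpha}=1-\frac{\eta^2}2,$$

so that $\psi(s-s_j)\ge\kappa$. Also

$$\kappa e^{s}\ge(1+\alpha)e^{(j-2)\eta}\ge(1+\alpha)+(j-2)\sqrt{1+\alpha}\ge j.$$

Therefore $N_j\ge\kappa\alpha-\kappa u=\kappa s$. Since $K\le1/2$, this gives (9). □

We can now prove (4).

**Lemma 7.** *For $0<\delta<1$ and all $x\ge0$,*

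$$\delta\pi(x)+(1-\delta)P(x)\ge\rho\,\pi(x/\rho).$$

*Proof.* The right side vanishes for $x\ge v_{\max}$, so we may take $x=x_u$. Lemma 5(a) gives

$$\rho\,\pi(x/\rho)\le G(u)\pi(x),\qquad G(u):=\rho\,e^{-u(\beta-\alpha)/\alpha}.$$

The function $G$ is convex and decreasing, with $G(0)=\rho$. By (1), $G(\alpha)=\delta$. This settles the case $u\ge\alpha$.

For $u<\alpha$, observe that

$$\rho-\delta=\rho\big(1-e^{-(\beta-\alpha)}\big)\le\rho(\beta-\alpha)=\alpha(1-\rho).$$

Adding $\alpha(\rho-\delta)$ to both sides gives $(1+\alpha)(\rho-\delta)\le\alpha(1-\delta)$. By convexity,

$$G(u)\le\delta+\frac{\alpha-u}\alpha(\rho-\delta)\le\delta+(1-\delta)\frac{\alpha-u}{1+\alpha}.$$

Lemma 6 completes the proof. □

**Theorem 4.** *For $\varepsilon>0$ and $0<\delta<1$, BRASS has $\mathrm{REV}\ge\rho\,\mathrm{OPT}$ in every market with independent MHR valuations.*

*Proof.* The left side of Lemma 7 is $\mathbf E(Z-x)^+$, and its right side is $\mathbf E(\rho\phi^+-x)^+$. Apply Lemma 4 with $X_i=Z_i$, $Y_i=\rho\,\phi_i(v_i)^+$ and $c_i=0$. Then use Lemma 3 and Theorem 1. □

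#### 2) Strategy-Proofness

**Theorem 5.** *BRASS is universally strategy-proof.*

*Proof.* Fix the coins and the other bids. A blind bidder cannot affect the outcome and pays nothing. Any other bidder's weight is nondecreasing in his bid. By Fact 1, he wins above a threshold that does not depend on his bid, loses below it, and pays it when he wins. Truthful bidding is then optimal and gives nonnegative utility. □

#### 3) Differential Privacy

**Theorem 6.** *BRASS is $(\varepsilon,\delta)$-private for all $0\le\delta<1$.*

*Proof.* For a bidder who is not exact, each value of $J$ has probability $1/(\gamma+k)$ or $e^\varepsilon/(\gamma+k)$, whatever he bids. So for any bids $b,b'$ and any event $A$,

$$\begin{aligned}\Pr[Z\in A\mid b]&\le\delta+(1-\delta)e^\varepsilon\Pr[z_J\in A\mid b']\\&\le\delta+e^\varepsilon\Pr[Z\in A\mid b'].\end{aligned}$$

The other weights are drawn independently of his bid and coins, and the winner set is a function of the weights. □

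Letting $C\to\infty$ in Theorem 2, and combining it with Theorems 4–6, gives our main result.

**Corollary 2.** *Let $\varepsilon>0$ and $0<\delta<1$. Over spectrum markets with any number of channels and independent MHR valuations, the best fraction of $\mathrm{OPT}$ that an $(\varepsilon,\delta)$-private auction can guarantee is exactly $\rho$. The answer is the same over all downward-closed markets, and for either notion of strategy-proofness.*

#### 4) Computational Complexity

Phase 3 is NP-hard in general, but the shifting technique [17] applies. We assume oracle access to $p_u$, $D$, $\phi$ and the generalized inverse of $\phi$, together with exact arithmetic and sampling.

**Theorem 7.** *For $0<\delta<1$ and each integer $\ell\ge2$, spectrum markets have a universally strategy-proof, $(\varepsilon,\delta)$-private auction with $\mathrm{REV}\ge(1-1/\ell)^2\rho\,\mathrm{OPT}$. For fixed $\varepsilon$, it runs in time $n^{O(C\ell^2)}$.*

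*Proof.* Tile the plane with half-open squares of side $d$. A *shift* deletes the bidders in one residue class of rows and one residue class of columns, modulo $\ell$. Let $\mathcal I'$ consist of the feasible sets that survive some shift intact. This family is a market. A uniformly random shift spares each bidder with probability $(1-1/\ell)^2$, so the maximum weight over $\mathcal I'$ is at least $(1-1/\ell)^2M(w)$. Run BRASS on $\mathcal I'$, and apply Theorems 1 and 4–6.

Each shift leaves blocks of $(\ell-1)^2$ squares, with no conflicts between blocks. Each quarter of a square is a clique, so a block holds at most $4C\ell^2$ winners. Enumerating shifts and channel assignments within blocks optimizes over $\mathcal I'$ in the stated time. Each payment needs $O(k)$ further optimizations and at most one inversion of $\phi$. □

### D. Pure Differential Privacy

As $\delta\to0$, the ratio $\rho$ tends to zero. For $\delta=0$, the guarantee must therefore depend on the market. It is governed by the number of mutually conflicting bidders per channel.

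**Theorem 8.** *Fix a spectrum market whose largest clique has $\omega>C$ bidders. Let $\rho_0$ be the best fraction of $\mathrm{OPT}$ that $(\varepsilon,0)$-private auctions can guarantee in it over all independent MHR priors, under either notion of strategy-proofness. Then*

$$\frac{\alpha}{\ln(4\omega/C)+1+\alpha+\ln(1+\alpha)}\le\rho_0\le\frac{\alpha}{\ln\frac{\omega+1}{C+1}}.$$

*Proof.* For the upper bound, apply Lemma 2 to a largest clique. Give all other bidders the uniform prior on $[0,\tau]$, so that they pay at most $n\tau$ in expectation. The Vickrey bound in Lemma 2 is strict, so a small enough $\tau$ gives the claim.

For the lower bound, run BRASS with $\delta=0$. A unit disk graph with clique number $\omega$ can be colored with $3\omega$ colors [18]. Hence $\mathcal N$ is covered by $\chi=\lceil3\omega/C\rceil\le4\omega/C$ feasible sets. Lemma 6 with $u=0$, followed by Lemma 3, gives

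$$\frac\alpha{1+\alpha}\sum_i\pi_i(0)\le\sum_i\mathbf EZ_i\le\chi\,\mathrm{REV}. \tag{11}$$

Put

$$\beta'=\alpha+\ln\big(\chi(1+\alpha)\big),\qquad \delta'=\frac{\alpha}{\beta'\chi(1+\alpha)}.$$

Then $0<\delta'<1$ and $\beta'e^{1+\beta'}=\gamma/\delta'$. Lemma 7 at $\delta'$ shows that, for all $x\ge0$,

$$P_i(x)+\delta'\pi_i(0)\ge\mathbf E\big((\alpha/\beta')\phi_i^+-x\big)^+.$$

Lemma 4 and (11) now give $(1+1/\beta')\,\mathrm{REV}\ge(\alpha/\beta')\,\mathrm{OPT}$. Thus $\mathrm{REV}\ge\alpha\,\mathrm{OPT}/(1+\beta')$, as required. □

## VI. Numerical Results

The table evaluates Theorems 2 and 4 as fractions of $\mathrm{OPT}$, rounded to three significant digits. Its first two rows use the values of $\varepsilon$ and $\delta$ chosen in the experiments of [1].

| $\varepsilon$ | $\delta$ | BRASS guarantee $\rho$ | Upper bound, $C=15$ | Upper bound, $C=1$ |
|---|---|---|---|---|
| 0.1 | 0.25 | 0.276 | 0.292 | 0.519 |
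| 0.5 | 0.25 | 0.356 | 0.372 | 0.586 |
| 0.1 | 0.01 | 0.0315 | 0.0324 | 0.0459 |
| 1 | $10^{-6}$ | 0.0380 | 0.0382 | 0.0412 |

In every row $\alpha\le1$, so BRASS uses only two bins. The hard markets need not be very crowded: in the third row, the single-channel bound uses cliques of 17 bidders.

For fixed $\delta$, we have $\rho\to\delta$ as $\varepsilon\to0$. For fixed $\varepsilon$, we have $\rho=(1+o(1))\alpha/\ln(1/\delta)$ as $\delta\to0$. The guarantee thus decays logarithmically in $\delta$ under MHR priors, whereas it decays linearly under regular priors.

## VII. Conclusion

For independent MHR bidders, we have determined the exact worst-case fraction of the optimal revenue that a strategy-proof spectrum auction can earn with an $(\varepsilon,\delta)$-private winner set. Cliques of truncated exponential bidders approach this worst case, and randomizing each bid separately attains it. The exact value for a fixed number of channels remains open. Our bounds determine it within a factor of $1+1/(C(1+\beta))$.
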